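\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,enumitem,tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\newtcolorbox{wbox}{colback=white}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Reach}{\operatorname{Reach}}

\title{Fair Rent Division When Budgets Bind:\\ Budget-Friendly Envy-Freeness Is Hard Only Because of Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rent division with quasi-linear utilities, hard room-specific budgets, lower and upper bounds on rents, and a fixed total rent. Envy-free allocations need not exist in this model. An allocation is \emph{budget-friendly envy-free} (B-EF) if nobody envies a room whose rent is at most her budget. It is \emph{weakly B-EF} if nobody envies a room whose rent is strictly below her budget.

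We show that deciding existence is strongly NP-complete for both notions, even with one budget per agent, two budget values and no rent bounds. Nevertheless, a strongly polynomial algorithm either proves that no B-EF allocation exists, or finds a Pareto optimal weakly B-EF allocation that is at least as good in the leximin order as every B-EF allocation. For generic budgets, it decides the existence of a B-EF allocation exactly.

Finally, whenever the constraints can be met at all, we compute in strongly polynomial time a Pareto optimal allocation without \emph{justified envy}: if an agent envies a room priced strictly below her budget, then the constraints forbid moving any rent from her to its occupant.
\end{abstract}

\section{Introduction}

In the rent division problem, $n$ agents take one room each and share a fixed total rent. With quasi-linear utilities there is always an \emph{envy-free} (EF) way of doing so, and this guarantee underlies platforms such as \emph{Spliddit}. The guarantee is lost when agents have budgets. Procaccia, Velez and Yu~\cite{PVY} showed how to test whether an affordable EF allocation exists. Gangam, Taherijam and Vazirani~\cite{GTV} extended the test to room-specific budgets and bounds on rents, and optimized leximin utility and utility spread. When the test fails, the roommates still have to divide the rent.

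Airiau, Gilbert, Grandi, Lang and Wilczynski~\cite{AGGLW} proposed to disregard envy for a room that the envious agent could not pay for. This is \emph{budget-friendly envy-freeness} (B-EF). It changes the computational problem considerably. The algorithms of~\cite{PVY,GTV} rely on the fact that every EF assignment maximizes welfare, which lets them fix the assignment before they choose the rents. A B-EF assignment need not maximize welfare, and the right assignment depends on the rents. To our knowledge, the complexity of finding a B-EF allocation has remained open, even with one budget per agent.

We determine this complexity, and show that the difficulty comes from rents that are exactly equal to a budget. Call an allocation \emph{weakly B-EF} if envy is disregarded in that boundary case too. All our algorithms work in the full quasi-linear model of~\cite{GTV}.

\begin{enumerate}
\item Deciding whether a B-EF allocation exists is strongly NP-complete. The same is true for weakly B-EF allocations. Two budget values suffice for both results (Theorem~\ref{thm:hard}).

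\item Between these two hard problems lies a tractable one. In $O(n^6)$ time we either prove that no B-EF allocation exists or find a weakly B-EF one. The output is Pareto optimal and is at least as good in the leximin order as every B-EF allocation (Theorem~\ref{thm:leximin}). A variant instead achieves an absolute spread no larger than that of any B-EF allocation (Theorem~\ref{thm:spread}).

\item If the budgets satisfy an explicit no-ties condition, the same algorithm decides exactly whether a B-EF allocation exists (Theorem~\ref{thm:untied}). The condition holds with probability one after independent continuous perturbations of the agents' budgets, however small.

\item Even weakly B-EF allocations may fail to exist. However, every instance whose constraints can be met has a Pareto optimal allocation without \emph{justified envy}. In it, an agent can envy a room priced strictly below her budget only if she already pays the minimum rent of her own room, or its occupant already pays the most he can. We compute one in $O(n^5)$ time (Theorem~\ref{thm:always}).
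\end{enumerate}

Together these give one rule that never violates a budget or a bound, returns an allocation whenever the constraints allow one, and is weakly B-EF whenever a B-EF allocation exists (Corollary~\ref{cor:rule}).

\textbf{Organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} defines the model and proves the comparison lemma that replaces the welfare theorems. Section~\ref{sec:hard} states the hardness results, and Section~\ref{sec:algo} gives the algorithms for budget-friendly allocations. Section~\ref{sec:always} treats arbitrary feasible instances. Statements marked $\dagger$ are proved in Appendix~\ref{app}.

\section{Related Work}
\label{sec:related}

Existence of EF rent divisions goes back to Svensson~\cite{Sve}. Gal et al.~\cite{GMPZ} made the case for the maximin EF solution. Hard budgets are studied in~\cite{PVY,GTV}. Velez~\cite{Vel} and Arunachaleswaran et al.~\cite{ABR} instead use continuous piecewise-linear utilities, under which a budget can be exceeded at a cost. Airiau et al.~\cite{AGGLW} defined B-EF for one budget per agent, and gave algorithms for the cases in which the assignment or the payments are fixed in advance.

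Our two notions have counterparts in assignment markets with budgets. Weakly B-EF corresponds to the stability notion of Aggarwal et al.~\cite{AMPP}, who compute the bidder-optimal stable outcome in general position; see also Fujishige and Tamura~\cite{FT}. B-EF corresponds to competitive equilibrium, or strong stability. Chen, Deng and Ghosh~\cite{CDG} decide its existence and compute minimum prices in strongly polynomial time. Batziou, Bichler and Fichtl~\cite{BBF} show that maximizing welfare over weakly stable outcomes is NP-hard. Ties are also a known source of hardness in stable marriage~\cite{MIIMM}. Andersson and Svensson~\cite{AS} handle rent ceilings by rationing with priorities. None of these models prescribes the sum of the prices. That constraint makes even the strong notion hard, and it requires a solution that is in general not an extreme one.

We use four ideas from this literature. Raising rents and rotating agents along cycles of a budget-aware graph is the method of~\cite{PVY,GTV}, where it is applied among welfare-maximizing assignments. Moving the rents of reachability sets to meet bounds and to equalize utilities is from~\cite{GTV}. Lemma~\ref{lem:compare} is a one-sided version of the decomposition lemma of Demange and Gale~\cite{DG}. Removing boundary envy by a final small price increase appears in~\cite{CDG}.

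\section{Preliminaries}
\label{sec:prelim}

\subsection{Rent Division Problem}

An instance has a set $\calA$ of $n$ agents, a set $\calR$ of $n$ rooms and a total rent $R$. Agent $i$ has a value $v_{ij}$ and a budget $b_{ij}$ for room $j$. Room $j$ has rent bounds $l_j$ and $u_j$. An \emph{allocation} $(\sigma,r)$ is a bijection $\sigma:\calA\to\calR$ together with rents $r\in\mathbb{R}^n$. It gives agent $i$ the utility
\[
x_i=v_{i\sigma(i)}-r_{\sigma(i)} .
\]
It is \emph{affordable} if $r_{\sigma(i)}\le b_{i\sigma(i)}$ for all $i$. It is \emph{feasible} if, in addition, $l\le r\le u$ and $\sum_j r_j=R$. An instance is feasible if it has a feasible allocation. We take all data to be finite, since a missing rent bound can be replaced by one that no affordable allocation with total $R$ reaches. Running times count arithmetic operations and comparisons.

A feasible allocation is \emph{Pareto optimal} if no feasible allocation is at least as good for every agent and better for one. The \emph{leximin order} sorts utility vectors in nondecreasing order and compares them lexicographically. The (absolute) \emph{spread} is $\max_i x_i-\min_i x_i$.

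\subsection{Budget-friendly envy-freeness}

Agent $i$ \emph{envies} room $j$ if $v_{ij}-r_j>x_i$.

\begin{definition}
An affordable allocation is \emph{B-EF} if $r_j>b_{ij}$ whenever $i$ envies $j$. It is \emph{weakly B-EF} if $r_j\ge b_{ij}$ whenever $i$ envies $j$.
\end{definition}

\begin{example}
\label{ex}
Agent 1 has values $(20,10)$ and budget $5$. Agent 2 has values $(12,10)$ and budget $10$. Let $R=11$. Envy-freeness would give room 1 to agent 1 at a rent of at least $6.5$, which she cannot pay. Giving room 1 to agent 2 with rents $(6,5)$ is B-EF, although it does not maximize welfare. For $R=14$ the instance is still feasible. But agent 2 then pays at least $9$ and envies the other room, so no feasible allocation is weakly B-EF.
\end{example}

\begin{remark}
\label{rem:IR}
One may also require \emph{individual rationality}, that is, $x\ge 0$. This is the same as replacing $b_{ij}$ by $\min(b_{ij},v_{ij})$. The replacement does not change which envy is permitted, because $v_{ij}-r_j>x_i\ge0$ implies $r_j<v_{ij}$.
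\end{remark}

\subsection{Demand Graph}

Let $(\sigma,r)$ be weakly B-EF. A pair $(i,j)$ is \emph{live} if $r_j<b_{ij}$. Put
\[
y_i=\max\{v_{ij}-r_j : (i,j)\text{ is live}\},\qquad \max\varnothing=-\infty .
\]
For an affordable allocation, being weakly B-EF means exactly that $x\ge y$. Room $\sigma(i)$ is \emph{tight} if $r_{\sigma(i)}=b_{i\sigma(i)}$. If it is not tight, then $x_i=y_i$.

The \emph{demand graph} $G$ has the rooms as vertices. It has an edge $\sigma(i)\to j$, for $j\ne\sigma(i)$, if $(i,j)$ is live and $v_{ij}-r_j=y_i$. The occupant of a tight room thus points to her best fallback, which may be strictly worse than what she has. We write $\Reach(X)$ for the set of rooms reachable from $X$, including $X$. A set is \emph{closed} if no edge leaves it.

\begin{lemma}[Comparison]
\label{lem:compare}
Let $(\sigma,r)$ be weakly B-EF, and let $(\tau,q)$ be B-EF with utilities $z$. Let $J=\{j:r_j<q_j\}$.
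\begin{enumerate}[label=(\alph*)]
\item If $r_k\le b_{ik}$ and $v_{ik}-r_k>z_i$, then $k\in J$.
\item $\sigma(i)\in J$ if and only if $x_i>z_i$. In that case $y_i>z_i$.
\item $J$ is closed in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise $q_k\le r_k\le b_{ik}$ and $i$ envies $k$ in $(\tau,q)$.

(b) If $\tau(i)\in J$, then $r_{\tau(i)}<q_{\tau(i)}\le b_{i\tau(i)}$. So $(i,\tau(i))$ is live and $x_i\ge y_i>z_i$. Using (a) with $k=\sigma(i)$, we get
\[
\tau^{-1}(J)\subseteq\{i:y_i>z_i\}\subseteq\{i:x_i>z_i\}\subseteq\sigma^{-1}(J).
\]
The first and last sets have the same size, so all four are equal.

(c) This follows from (b) and (a).
\end{proof}

\section{Hardness of budget-friendly allocation}
\label{sec:hard}

\begin{theorem}$^\dagger$
\label{thm:hard}
It is strongly NP-complete to decide whether an instance has a feasible B-EF allocation. The same holds for weakly B-EF allocations. Both statements hold when there are no rent bounds, each agent has the same budget for all rooms, and only two budget values occur. They remain true if individual rationality or nonnegative rents are required.
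\end{theorem}

For B-EF, two budget values are the fewest possible unless $\mathrm{P}=\mathrm{NP}$. With one common budget, everybody can pay for every room of an affordable allocation. Then B-EF coincides with EF, and~\cite{PVY} applies.

\section{Budget-friendly allocation with rent bounds and room-specific budgets}
\label{sec:algo}

Our algorithms start with very low rents and only increase them. A \emph{state} is a weakly B-EF allocation with $r\le u$ and $\sum_j r_j\le R$. There are two kinds of \emph{moves}.

A \emph{rotation} takes a cycle of $G$ through a tight room and moves every occupant of the cycle along her edge. The rents do not change.

A \emph{raise} is allowed when $\sum_j r_j<R$. It takes a closed set $S$ that contains no tight room and no room at its upper bound, and increases the rents in $S$ at unit rate. It stops, at the latest, at the first of the following events.
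\begin{enumerate}[label=(E\arabic*)]
\item A pair ceases to be live, a room reaches its upper bound, or the total reaches $R$.
\item An edge leaving $S$ appears.
\end{enumerate}
A new \emph{epoch} begins after each rotation and after each event (E1).

\begin{lemma}
\label{lem:moves}
Moves take states to states and never increase any $x_i$ or $y_i$. Any sequence of moves has $O(n^2)$ epochs. During a raise, as long as (E1) has not occurred:
\begin{enumerate}[label=(\alph*)]
\item each finite $y_i$ is continuous and falls at rate $0$ or $1$;
\item an edge can disappear only if it enters $S$ from outside;
\item if all edges from a tight room enter $S$, they remain up to and including the moment when that room gains a new edge;
\item a new edge ends outside $S$, and it starts in $S$ or at a tight room all of whose edges entered $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rotation leaves $y$ unchanged and gives each moved agent a live pair with utility $y_i$. In a raise, $y$ does not increase and the occupants outside $S$ keep their utilities. An occupant of $S$ has no better live pair before (E2), and stays within her budget by (E1). So both moves preserve states.

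A pair that is not live never becomes live again. Hence (E1) occurs at most $n^2+n+1$ times. Each rotation removes from $\sigma$ a pair that is not live, and adds only live pairs. Hence there are at most $n^2$ rotations.

Before (E1), $y_i$ is the maximum of a fixed set of terms $v_{ij}-r_j$. Those with $j\in S$ fall at rate $1$ and the others are constant. This gives (a) and (c). It also shows that edges ending outside $S$ persist, and that only such edges can be new. For an occupant of a room that is not tight, $y_i=x_i$ falls at rate $1$ inside $S$ and is constant outside $S$. This gives the rest of (b) and (d).
\end{proof}

For the rest of this section, a \emph{benchmark} is an arbitrary feasible B-EF allocation $(\tau,q)$. Its utilities are $z$, and $J=\{j:r_j<q_j\}$ refers to the current state. The algorithms never know a benchmark; we use it only in the analysis.

\subsection{Meeting the lower bounds}

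The first procedure raises only rents that have to rise. It reduces the largest \emph{excess} $e_j$, where we use one of two definitions. The \emph{rent excess} is $e_j=l_j-r_j$. The \emph{utility excess}, needed in Section~\ref{sec:spread}, is the utility of the occupant of $j$.

\begin{wbox}
\textbf{Algorithm 1:} \textsc{Lift}\\
\textbf{Input:} A state and a choice of excess $e$.\\
\textbf{Repeat:}
\begin{enumerate}
\item Let $K$ be the set of rooms of maximum excess.
\item If $\Reach(K)$ contains a cycle through a tight room, rotate along it and go to line 1.
\item \emph{Case 1:} $\Reach(K)$ has no tight room. Set $S:=\Reach(K)$.\\
\emph{Case 2:} otherwise, choose a tight room $w\in\Reach(K)$ that reaches no other tight room. If Case 2 has already occurred in this epoch, choose $w$ reachable from the previous choice. Set $S:=\Reach(w)\setminus\{w\}$.
\item If $S=\varnothing$, or $S$ has a room at its upper bound, or the total is $R$, \textbf{halt}.
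\item Raise $S$ until (E1) or (E2) occurs, a room joins $K$ (Case 1), or $w$ gains an edge (Case 2).
\end{enumerate}
\end{wbox}

The room $w$ exists because no tight room of $\Reach(K)$ lies on a cycle. For the same reason, $S$ is closed and has no tight room in Case 2. A path from $K$ to $w$ therefore avoids $S$. By Lemma~\ref{lem:moves}(b), this path survives the raise. Its first room keeps its excess, so it stays in $K$. Together with Lemma~\ref{lem:moves}(b,c), this gives two facts:
\begin{itemize}
\item In both cases, $S\subseteq\Reach(K)$ at every moment before the raise ends.
\item The maximum excess falls at unit rate in Case 1 and is constant in Case 2.
\end{itemize}

\begin{lemma}$^\dagger$
\label{lem:lifttime}
\textsc{Lift} halts after $O(n^4)$ moves.
\end{lemma}

\begin{lemma}
\label{lem:lift}
Fix a benchmark. Let $c=0$ for the rent excess and $c=\max_i z_i$ for the utility excess. Suppose that \textsc{Lift} starts with $r\le q$ and $x\ge z$. Then it reaches a moment with $\max_j e_j\le c$. At the first such moment, $r\le q$ and $x\ge z$ still hold.
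\end{lemma}

\begin{proof}
While $\max_j e_j>c$, we have $K\subseteq J$. For the rent excess this holds because $r_k<l_k\le q_k$ for $k\in K$. For the utility excess it follows from Lemma~\ref{lem:compare}(b). Hence $\Reach(K)\subseteq J$.

A rotation therefore gives each moved agent the utility $y_i>z_i$. During a raise we have $S\subseteq J$, so $r_j<q_j$ on $S$ and $x_i>z_i$ for its occupants. By continuity, $r\le q$ and $x\ge z$ are preserved.

It remains to show that the procedure does not halt while $\max_j e_j>c$. In Case 2 the occupant $i$ of $w\in J$ has $y_i>z_i$, so $w$ has an edge and $S\ne\varnothing$. No room of $J$ is at its upper bound. Finally, $r\le q$ and $J\ne\varnothing$ imply that the total is below $R$.
\end{proof}

\subsection{Rents for leximin utility}

The second procedure collects the remaining rent. It lowers a level $\lambda$, and makes only moves that leave the affected agents with utility at least $\lambda$.

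\begin{wbox}
\textbf{Algorithm 2:} \textsc{Fill}\\
\textbf{Input:} A state with $r\ge l$.\\
Set $\lambda:=\max_i x_i$. Reset $\lambda$ in the same way whenever a new epoch begins with total below $R$.\\
\textbf{While} $\sum_j r_j<R$:
\begin{enumerate}
\item If $G$ has a cycle through a tight room whose occupants all have $y_i\ge\lambda$, rotate along it and start the next iteration.
\item Let $B$ be the set of rooms that are tight, or at their upper bound, or occupied by an agent with $y_i<\lambda$. Let $S$ be the set of rooms that cannot reach $B$. It may be empty.
\item Raise $S$ and lower $\lambda$, both at unit rate. Stop when (E1) occurs, when any new edge appears, or when $\lambda$ reaches some $y_i$ that was below it. If none of these will ever happen, \textbf{return} ``No solution''.
\end{enumerate}
\textbf{Return} $(\sigma,r)$.
\end{wbox}

\begin{lemma}$^\dagger$
\label{lem:filltime}
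\textsc{Fill} returns after $O(n^4)$ moves.
\end{lemma}

By construction,
\begin{equation}
\label{eq:floor}
\text{whenever \textsc{Fill} lowers a utility, the new utility is at least the current }\lambda .
\end{equation}
The next lemma says that no benchmark protects the agents better than this.

\begin{lemma}
\label{lem:cert}
Fix a benchmark. At every moment of \textsc{Fill}, either $r=q$ or some agent has $z_i<\min(\lambda,x_i)$.
\end{lemma}

\begin{proof}
Call a room an \emph{obstacle} if it is tight, is at its upper bound, or has an occupant with $x_i\le\lambda$. We first show that at the start of each iteration every room reaches an obstacle. This is clear when $\lambda$ has just been set.

Consider a raise up to some later moment. Let $G^\circ$ consist of the edges that are present at all times of the raise before that moment. A room outside $S$ has a path to $B$ that avoids $S$. This path lies in $G^\circ$ by Lemma~\ref{lem:moves}(b), and the rooms of $B$ are obstacles throughout the raise. A room in $S$ has a path inside $S$ to an obstacle, whose occupant must have $x_i\le\lambda$. This path also lies in $G^\circ$, and $x_i$ falls together with $\lambda$. Hence:
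\begin{quote}
($*$) In $G^\circ$, every room reaches a room that was tight or at its upper bound when the raise began, or whose occupant now has $x_i\le\lambda$.
\end{quote}
If the epoch continues after the raise, $G^\circ$ is contained in the new demand graph. This proves the claim by induction.

Now suppose that the lemma fails at some moment. Since $r\ne q$ and $\sum_j r_j\le\sum_j q_j$, the set $J$ is nonempty. By Lemma~\ref{lem:compare}(b), its occupants satisfy
\begin{equation}
\label{eq:above}
x_i\ge y_i>z_i\ge\lambda .
\end{equation}
This is impossible when $\lambda$ has just been set. So the moment lies inside or at the end of a raise, and $G^\circ$ is defined.

Let $\sigma(i)\to k$ be an edge of $G^\circ$ with $\sigma(i)\in J$. Rents are continuous and $y_i$ is nonincreasing, so we now have $r_k\le b_{ik}$ and $v_{ik}-r_k\ge y_i>z_i$. By Lemma~\ref{lem:compare}(a), $k\in J$. Thus $J$ is closed in $G^\circ$.

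Take a strongly connected component $C\subseteq J$ of $G^\circ$ that no edge leaves. No room of $C$ is at its upper bound, and no occupant has $x_i\le\lambda$. By ($*$), $C$ contains a room that was tight when the raise began. Its occupant has finite $y_i$, so the room has an edge in $G^\circ$ by Lemma~\ref{lem:moves}(b,c). Hence it lies on a cycle in $C$.

By~\eqref{eq:above}, the occupants of this cycle had $y_i>\lambda$ just before the present moment. They therefore had $y_i\ge\lambda$ when the raise began, since otherwise the raise would have stopped earlier. But then line 1 would have made a rotation instead of this raise, a contradiction.
\end{proof}

\begin{wbox}
\textbf{Algorithm 3:} \textsc{Leximin-BEF}
\begin{enumerate}
\item If $l\not\le u$ or $\sum_j l_j>R$, \textbf{return} ``No solution''. Otherwise compute an EF allocation by the Hungarian method, ignoring all constraints. Lower all rents equally until $r_j<\min(l_j,b_{ij})$ for all $i,j$.
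\item Run \textsc{Lift} with the rent excess up to the first moment when $r\ge l$. If it halts earlier, \textbf{return} ``No solution''.
\item Run \textsc{Fill}. If it returns ``No solution'', do the same. Otherwise let $r$ and $x$ be the resulting rents and utilities.
\item Among the assignments that use only pairs with $r_j\le b_{ij}$ and $v_{ij}-r_j\ge x_i$, let $\sigma^*$ have maximum total value. \textbf{Return} $(\sigma^*,r)$.
\end{enumerate}
\end{wbox}

\begin{theorem}
\label{thm:leximin}
Algorithm 3 is strongly polynomial and takes $O(n^6)$ time. If it returns ``No solution'', then no feasible B-EF allocation exists. Otherwise its output is feasible, weakly B-EF, Pareto optimal, and at least as good in the leximin order as every feasible B-EF allocation.
\end{theorem}

\begin{proof}
\emph{Running time.} There are $O(n^4)$ moves, and each takes $O(n^2)$ time. The length of each raise is obtained by additions and subtractions, except for one division by $|S|$ when the total reaches $R$. On rational input, all numbers thus have a common denominator of polynomial length. Their magnitudes are at most a polynomial in $n$ times the largest input magnitude.

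\emph{Negative answers.} Suppose that a benchmark exists. Line 1 then produces a state with $r\le q$ and $x_i\ge v_{i\tau(i)}-r_{\tau(i)}\ge z_i$. By Lemma~\ref{lem:lift}, line 2 succeeds, and the resulting utilities $x^0$ satisfy $x^0\ge z$. If \textsc{Fill} returned ``No solution'', its last raise would have $S=\varnothing$. Then $\lambda$ would tend to $-\infty$ with the total below $R$, contrary to Lemma~\ref{lem:cert}.

\emph{Pareto optimality.} The output is feasible, and its utilities satisfy $x^*\ge x\ge y$. So it is weakly B-EF. Let $(\mu,p)$ be feasible with utilities at least $x^*$. If $p_{\mu(i)}>r_{\mu(i)}$, then $(i,\mu(i))$ is live at $r$ and $y_i>x_i^*$, which is false. So $p\le r$, and $p=r$ because the totals agree. Thus $\mu$ is a candidate in line 4, and its total utility is at most that of $\sigma^*$. Its utilities therefore equal $x^*$.

\emph{Leximin.} Fix a benchmark, and apply Lemma~\ref{lem:cert} at a moment when $\lambda$ takes its smallest value $\lambda^*$. If $r=q$ at that moment, these are the final rents. Each agent $i$ can afford $\sigma^*(i)$ at $q$, so $z\ge x^*$. Pareto optimality gives $z=x^*$.

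Otherwise $z_i<\min(\lambda^*,x_i^0)$ for some $i$. By~\eqref{eq:floor}, $x^*\ge\min(x^0,\lambda^*)$ coordinatewise. Hence
\[
\min(z,\lambda^*)\le\min(x^0,\lambda^*)\le\min(x^*,\lambda^*),
\]
and the first inequality is strict in some coordinate. Sort the two outer vectors and take the first position where they differ. There the entry from $z$ is smaller and is below $\lambda^*$. All earlier entries are equal and below $\lambda^*$, so the truncation did not affect them. Thus $x^*$ is strictly better than $z$ in the leximin order.
\end{proof}

The comparison is with all B-EF allocations, and in particular with all affordable EF ones. By Theorem~\ref{thm:hard}, no polynomial algorithm can give the same guarantee against all weakly B-EF allocations unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Rents with small spread}
\label{sec:spread}

\begin{theorem}
\label{thm:spread}
In strongly polynomial time one can either prove that no feasible B-EF allocation exists, or find a feasible weakly B-EF allocation whose spread is at most that of every feasible B-EF allocation.
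\end{theorem}

\begin{proof}
Run lines 1 and 2 of Algorithm 3. Then run \textsc{Lift} with the utility excess until it halts, recording its initial state and the state after each move. Run \textsc{Fill} from each of the $O(n^4)$ recorded states, and return an output of least spread. If line 1, line 2 or a run of \textsc{Fill} returns ``No solution'', this answer is correct as before.

Fix a benchmark, and let $a=\min_i z_i$ and $c=\max_i z_i$. Apply Lemma~\ref{lem:lift} to both calls of \textsc{Lift}. At the first moment of the second call with $\max_i x_i\le c$, all utilities lie in $[a,c]$. If this state is not recorded, it lies inside a Case 1 raise. Over the remaining length $\delta$ of that raise, the maximum utility falls by exactly $\delta$, and no utility falls by more. So some recorded state has all its utilities in $[a-\delta,c-\delta]$, for some $\delta\ge0$.

Run \textsc{Fill} from this state. By Lemma~\ref{lem:cert}, $\lambda>a$ as long as the total is below $R$. By~\eqref{eq:floor} and continuity, every utility that \textsc{Fill} lowers remains at least $a$. The final utilities therefore still lie in $[a-\delta,c-\delta]$.
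\end{proof}

\subsection{Exact solutions for untied budgets}

Let $\Lambda$ be the additive group generated by $R$, the values, and the rent bounds that are actually imposed.

\begin{definition}
The budgets are \emph{untied} if
\begin{enumerate}[label=(U\arabic*)]
\item $b_{ij}-b_{i'k}\notin\Lambda$ for all rooms $j,k$ and all agents $i\ne i'$, and
\item no sum of between $1$ and $n$ budgets, with repetitions allowed, lies in $\Lambda$.
\end{enumerate}
\end{definition}

An agent may have the same budget for all rooms. Suppose that we start with any instance and add $\theta_i$ to all budgets of agent $i$. If the $\theta_i$ are independent and atomless, the result is untied with probability one, because $\Lambda$ is countable. If the original data are integers, any distinct $\theta_i\in(0,1/n)$ will do.

\begin{theorem}
\label{thm:untied}
If the budgets are untied, a feasible B-EF allocation exists if and only if Algorithm 3 returns an allocation. In that case, for any $\varepsilon>0$, one can compute in $O(n^6)$ time a feasible B-EF allocation whose minimum utility is within $\varepsilon$ of the supremum over all such allocations. The same holds with individual rationality imposed as in Remark~\ref{rem:IR}, provided the original budgets are untied.
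\end{theorem}

\begin{proof}
By Theorem~\ref{thm:leximin}, it suffices to turn the output $(\sigma,r)$ into a feasible B-EF allocation while lowering each utility by at most $\varepsilon$. Call $(i,j)$ \emph{critical} if $i$ envies $j$ and $r_j=b_{ij}$. If no pair is critical, we are done.

Draw an arc $\sigma(i)\to j$ whenever $v_{ij}-r_j=x_i$ and $r_j\le b_{ij}$. Rents at the two ends of an arc are congruent modulo $\Lambda$. Let $T$ be the set of rooms reachable by arcs from the rooms of critical pairs. Each rent in $T$ is congruent to a budget, so it is not in $\Lambda$ by (U2). Thus no room of $T$ is at a rent bound, and no occupant of $T$ has utility $0$.

No room of $T$ is tight. Indeed, suppose that a tight room $\sigma(i')$ is reachable from $j$, where $(i,j)$ is critical. Then $b_{i'\sigma(i')}\equiv b_{ij}$, so $i'=i$ by (U1). Move $i$ to $j$, and move the other occupants along a simple path from $j$ to $\sigma(i)$. This is a feasible Pareto improvement, a contradiction.

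Let $F$ be the set of rooms whose rent is congruent neither to $0$ nor to a budget. It is disjoint from $T$ and has no room at a rent bound. It is also nonempty: otherwise $R\in\Lambda$ would be congruent to a sum of between $1$ and $n$ budgets, since a critical pair exists.

Increase each rent in $T$ by $\eta$, and decrease each rent in $F$ by $\eta|T|/|F|$. Choose $\eta\in(0,\varepsilon]$ so small that every strict inequality among the budget, bound, envy and rationality comparisons stays strict. The new allocation is feasible, and it is individually rational if the old one was. Every pair that was envious now has $r_j>b_{ij}$.

New envy can arise only from a pair with $v_{ij}-r_j=x_i$. The rents of $\sigma(i)$ and $j$ were congruent, so both rooms lie in $F$ or neither does. New envy therefore requires $\sigma(i)\in T$ and $j\notin T\cup F$. Then $r_j>b_{ij}$ by the definition of $T$, and $r_j$ did not change. So the new allocation is B-EF.
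\end{proof}

\section{Allocation without justified envy for every feasible instance}
\label{sec:always}

In Example~\ref{ex} with $R=14$, the richer agent must envy the poorer one. The usual remedy for envy is to move rent from the envious agent to the envied one. Once the poorer agent pays her whole budget, this remedy is unavailable. We show that, within budget, all other envy can be avoided. Write $c_{ij}=\min(b_{ij},u_j)$.

\begin{definition}
\label{def:just}
In a feasible allocation, let $i$ envy the room $j$ of agent $k$. The envy is \emph{justified} if (i) $r_j<b_{ij}$, (ii) $r_{\sigma(i)}>l_{\sigma(i)}$, and (iii) $r_j<c_{kj}$.
\end{definition}

\begin{theorem}
\label{thm:always}
Every feasible instance has a feasible Pareto optimal allocation without justified envy. One can be found in strongly polynomial time $O(n^5)$.
\end{theorem}

The construction separates the \emph{list price} $\pi_j$ of a room from the rent paid for it. Call $(i,j)$ \emph{allowed} if $c_{ij}\ge l_j$. Feasible allocations use only allowed pairs. An allowed pair is \emph{open} if $\pi_j<c_{ij}$. An agent with no open pair is \emph{priced out}. Define the discount
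\[
s_i(\pi)=\max\Bigl(0,\ \min_{j:\,(i,j)\text{ allowed}}(\pi_j-c_{ij})\Bigr),
\]
which is $0$ unless $i$ is priced out. Demand is defined as follows.
\begin{itemize}
\item A priced-out agent $i$ demands the allowed rooms with $\pi_j-s_i=c_{ij}$.
\item Any other agent $i$ demands the allowed rooms with $\pi_j\le c_{ij}$ and $v_{ij}-\pi_j\ge\bar y_i$. Here $\bar y_i$ is the maximum of $v_{ik}-\pi_k$ over her open pairs.
\end{itemize}
We call $(\sigma,\pi)$ an \emph{equilibrium} if each agent demands her room. Its rents are
\[
r_{\sigma(i)}=\max(l_{\sigma(i)},\pi_{\sigma(i)})-s_i .
\]
A priced-out agent pays exactly $c_{i\sigma(i)}$, and every rent lies in $[l_{\sigma(i)},c_{i\sigma(i)}]$. The total is
\[
\Phi(\pi)=\sum_j\max(l_j,\pi_j)-\sum_i s_i(\pi),
\]
a continuous function of $\pi$ alone.

\begin{lemma}
\label{lem:path}
For a feasible instance, an equilibrium with $\Phi(\pi)=R$ can be found in strongly polynomial time $O(n^5)$.
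\end{lemma}

\begin{proof}
Start with a maximum-value assignment of allowed pairs and its dual prices, shifted so that $\pi_j<l_j$ for all $j$. All allowed pairs are open, so this is an equilibrium with $\Phi=\sum_j l_j\le R$. We increase prices continuously through equilibria until all agents are priced out. At that point, for the assignment $\tau$ of any feasible allocation,
\[
\Phi\ge\sum_i(\pi_{\tau(i)}-s_i)\ge\sum_i c_{i\tau(i)}\ge R .
\]
So $\Phi$ takes the value $R$ on the way.

We use the following graph on rooms. The room of a priced-out agent points to her other demanded rooms. The room of any other agent $i$ points to the other rooms whose open pairs attain $\bar y_i$. Call $\sigma(i)$ \emph{pinned} if $i$ is not priced out and $\pi_{\sigma(i)}=c_{i\sigma(i)}$. A pinned room has an outgoing edge.

If a cycle passes through a pinned room, rotate along it. This preserves the equilibrium. The pinned pair is never pinned again, because an agent moves only along open pairs until she is priced out, and then she stays priced out. So there are at most $n^2$ rotations.

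Otherwise, let $S$ be the closed set of rooms that reach no pinned room. Some open pair has its room in $S$. If no room is pinned, this holds because $S=\calR$ and some agent is not priced out. If some room is pinned, take an edge from a pinned room that reaches no other pinned room.

Increase the prices in $S$ equally until a pair ceases to be open or an edge leaving $S$ appears. Occupants of $S$ keep demanding their rooms, by this stopping rule. Occupants outside $S$ do so because only the prices of other rooms rise. An agent who becomes priced out at the last moment has $\pi_{\sigma(i)}=c_{i\sigma(i)}$ and $s_i=0$, so she also demands her room.

If no pair ceases to be open, the edges ending outside $S$ persist, and the new edge makes $S$ strictly smaller. Thus there are at most $n$ price increases before the next rotation or the next loss of an open pair. This gives $O(n^3)$ steps, each taking $O(n^2)$ time. Along a step, $\Phi$ is piecewise linear with at most $n$ breakpoints, so we can locate a point with $\Phi=R$. This is the only operation that needs a division.
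\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:always}]
Take $\pi$ from Lemma~\ref{lem:path}. Among the assignments that form an equilibrium with $\pi$, let $\sigma$ have maximum total value. The resulting allocation $(\sigma,r)$ is feasible.

\emph{No justified envy.} Suppose that $i$, $j$ and $k$ satisfy (i)--(iii). By (iii), $k$ is not priced out, so $\pi_j\le r_j$. By (i) and (iii), $l_j\le r_j<c_{ij}$. Hence $(i,j)$ is open and $i$ is not priced out. By (ii), she pays $\pi_{\sigma(i)}$. Therefore $x_i\ge\bar y_i\ge v_{ij}-\pi_j\ge v_{ij}-r_j$, and $i$ does not envy $j$.

\emph{Pareto optimality.} Put $d_i=r_{\sigma(i)}-\pi_{\sigma(i)}$. If $i$ is priced out, then $d_i=-s_i$. Otherwise $d_i\ge0$ and $x_i+d_i\ge\bar y_i$. Let $(\tau,q)$ be feasible with utilities $z\ge x$. We claim that for every $i$, with $j=\tau(i)$,
\begin{equation}
\label{eq:support}
q_j\le\pi_j+d_i .
\end{equation}
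If $i$ is priced out, then $q_j\le c_{ij}\le\pi_j-s_i$. If she is not, and $(i,j)$ is not open, then $q_j\le c_{ij}\le\pi_j$. If $(i,j)$ is open, then $v_{ij}-\pi_j\le\bar y_i\le z_i+d_i=v_{ij}-q_j+d_i$. This proves the claim.

Both sides of~\eqref{eq:support} sum to $R$, so equality holds for every $i$. For a priced-out agent this gives $\pi_j-s_i=c_{ij}$. For any other agent it gives $\pi_j\le q_j\le c_{ij}$ and $v_{ij}-\pi_j=z_i+d_i\ge\bar y_i$. So $(\tau,\pi)$ is an equilibrium. By the choice of $\sigma$, we have $\sum_i z_i\le\sum_i x_i$, and hence $z=x$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:always} fails if any of the three conditions is removed from Definition~\ref{def:just}. For (iii), use Example~\ref{ex} with $R=14$. For (ii), take two agents with all values equal, large budgets, $l_1=2$ and $R=3$. For (i), take $v_{11}=v_{22}=10$, $v_{12}=v_{21}=0$, $b_{11}=b_{22}=0$, $b_{12}=b_{21}=2$ and $R=1$. In every feasible allocation the two agents envy each other, and at most one pays her whole budget.
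\end{remark}

A feasible weakly B-EF allocation has no justified envy. So we can run Algorithm 3, and use Theorem~\ref{thm:always} when it returns ``No solution''.

\begin{corollary}
\label{cor:rule}
For every feasible instance, one can compute in $O(n^6)$ time a feasible Pareto optimal allocation without justified envy, with the following additional property. If a feasible B-EF allocation exists, then the output is weakly B-EF and is at least as good in the leximin order as every feasible B-EF allocation.
\end{corollary}

\appendix
\section{Omitted Proofs}
\label{app}

\subsection{Proof of Theorem~\ref{thm:hard}}

Both problems are in NP. Guess the assignment and the pairs whose envy is excused by the budget. The remaining conditions are linear inequalities, some of them strict, and can be tested by linear programming.

For hardness we reduce from \textsc{Clique}. The graph has $N$ vertices and edge set $E$, and we look for a clique of size $k$. We may assume that $2\le k<N$ and $\binom k2\le|E|$. All numbers below are polynomially bounded integers. The allocations built from a clique have nonnegative rents and utilities, and the converse arguments assume neither. This covers all the variants in the theorem.

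\textbf{B-EF allocations.} There is one gadget $g$ for each vertex and each edge, $m=N+|E|$ in all. Let $d_g=2m$ for a vertex and $d_g=2m(N+1)$ for an edge. Put
\[
D=\sum_g d_g,\qquad D^*=2m\Bigl(k+(N+1)\tbinom k2\Bigr),\qquad m^*=k+\tbinom k2,
\]
\[
\beta=3m+2D,\qquad M=\beta+2,\qquad R=3m\beta+m^*-2(D-D^*).
\]
Gadget $g$ has three rooms $A_g,B_g,C_g$ and three agents.
\begin{itemize}
\item Two \emph{poor} agents have budget $\beta$. They value $A_g$ at $M+d_g$, and $B_g$ and $C_g$ at $M$.
\item One \emph{rich} agent has budget $\beta+1$. She values $A_g$ at $M+1$. She values $B_g$, $C_g$ and all other $A$-rooms at $M$. If $g$ is an edge, she also values the $B$-rooms of its endpoints at $M$.
\end{itemize}
All other values are $0$. An agent \emph{likes} the rooms for which she has positive value.

Suppose that a clique is given. In the gadgets of its vertices and edges, use rents $(\beta+1,\beta,\beta)$ and put the rich agent in $A_g$. In the others, use rents $(\beta,\beta-d_g,\beta-d_g)$ and put her in $C_g$. The poor agents take the remaining rooms of their gadgets. The total is $R$. All rents and utilities are positive, so nobody envies a room she does not like. Poor agents are indifferent among the liked rooms that they can afford. A rich agent of the clique has utility $M-\beta$, and her other liked rooms cost at least $\beta$. Any other rich agent has utility $M-\beta+d_g$. For her, the $A$-rooms cost at least $\beta$ and the other liked rooms cost at least $\beta-d_g$. So the allocation is B-EF.

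Conversely, take a feasible B-EF allocation. Every rent is at most $\beta+1$, and hence at least $R-(3m-1)(\beta+1)>0$. So an agent who can afford a liked room occupies a liked room. This applies to all rich agents, who can afford every room.

If $r(C_g)>\beta$, the occupant of $C_g$ is the rich agent of $g$. Her utility is then below $M-\beta$, and she envies $A_g$. So $r(C_g)\le\beta$, and the poor agents of $g$ live in $g$. The third occupant of each gadget is rich.

Call $g$ \emph{high} if $r(A_g)>\beta$, and \emph{low} otherwise. In a low gadget, at least one poor agent occupies $B_g$ or $C_g$, and any such agent pays at most $\beta-d_g$. The rich agent of $g$ therefore has utility at least $M-\beta+d_g$, wherever she lives. So she pays at most $\beta+1-d_g\le\beta-1$. Let $D'$ be the sum of $d_g$ over the high gadgets. Adding up the payments of the agents gives
\begin{equation}
\label{eq:up}
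R\le 3m\beta+m-2(D-D').
\end{equation}
Since $2D^*>m$, some gadget is high.

The $A$-room of a high gadget can be occupied only by the rich agent of a high gadget. By counting, every such agent occupies such a room. Her utility is below $M+1-\beta$, so every room she likes costs more than $\beta-1$. This has three consequences.
\begin{enumerate}
\item All $A$-rooms, and all rooms of high gadgets, cost more than $\beta-1$.
\item The endpoints of a high edge are high. Indeed, the $B$-room of a low gadget is occupied by one of its poor agents or by the rich agent of a low gadget. In either case it costs at most $\beta-1$.
\item In a low gadget, $A_g$ is occupied by a poor agent, by the first consequence. So $B_g$ and $C_g$ cost more than $\beta-1-d_g$.
\end{enumerate}
Adding up the rents of the rooms gives
\begin{equation}
\label{eq:down}
R>3m\beta-3m-2(D-D').
\end{equation}
Since $0<m^*\le m$, inequalities~\eqref{eq:up} and~\eqref{eq:down} imply $|D'-D^*|<2m$. Both numbers are multiples of $2m$, so $D'=D^*$. There are only $N$ vertices, so exactly $k$ vertices and $\binom k2$ edges are high. By the second consequence, they form a clique.

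\textbf{Weakly B-EF allocations.} There are $N-k$ \emph{prize} rooms, a room $O_w$ for each vertex $w$, and a room $P_e$ for each edge $e$. The agents are as follows, and all unlisted values are $0$.
\begin{itemize}
\item Each vertex $w$ has an agent with budget $1$. She values every prize at $|E|+1$ and $O_w$ at $1$.
\item Each edge $e=ww'$ has an agent with budget $1$. She values $P_e$, $O_w$ and $O_{w'}$ at $1$.
\item There are $N-k$ \emph{fillers} with budget $0$.
\end{itemize}
The total rent is $R=N+\binom k2$.

Suppose that a clique is given. Its vertex agents take their own $O$-rooms, and the other vertex agents take the prizes, all at rent $1$. The fillers take the remaining $O$-rooms at rent $0$. Agent $e$ takes $P_e$, at rent $1$ if $e$ lies in the clique and at rent $0$ otherwise. The total is $R$. The only envy is that of the clique's vertex agents for the prizes, whose rent equals their budget.

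Conversely, take a feasible weakly B-EF allocation. Let $Z$ be the set of rooms with rent at most $0$. If a prize were in $Z$, every vertex agent would have utility at least $|E|+1$. A vertex agent without a prize would then pay at most $-|E|$, and the total would be at most $N-1$. So $Z$ contains no prize.

If one of the three rooms valued by agent $e$ is in $Z$, her utility is at least $1$, so she lives in $Z$. Thus $Z$ houses all fillers and every agent $e$ with $P_e\in Z$. By counting, $Z$ contains at least $N-k$ of the $O$-rooms. Hence $Q=\{w:O_w\notin Z\}$ has at most $k$ vertices. An edge agent pays a positive rent only if both endpoints lie in $Q$. The vertex agents and fillers pay at most $N$ together, so $Q$ spans at least $\binom k2$ edges. It is therefore a clique of size $k$. \qed

\subsection{Proof of Lemma~\ref{lem:lifttime}}

By Lemma~\ref{lem:moves}, it suffices to show that an epoch has $O(n^2)$ raises. A Case 1 raise that does not end the epoch enlarges $K$ or $\Reach(K)$, and shrinks neither. Once Case 2 occurs, it applies for the rest of the epoch, because the path from $K$ to $w$ survives. So there are $O(n)$ Case 1 raises.

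In Case 2, every earlier choice of $w$ in the epoch has a path to the current one. These paths avoid $S$, so they survive the raise. Returning to an earlier choice after leaving it would thus require a cycle through a tight room in $\Reach(K)$, and line 2 would have ended the epoch. So the choice changes fewer than $n$ times.

While $w$ stays the same, $\Reach(w)$ does not shrink, by Lemma~\ref{lem:moves}(b,c). Each raise that does not end the epoch creates an edge from $S\cup\{w\}$ to a room outside $S$. If that room is $w$, a rotation follows. Otherwise $\Reach(w)$ grows. So each choice of $w$ accounts for at most $n$ raises. \qed

\subsection{Proof of Lemma~\ref{lem:filltime}}

Again we bound the raises in one epoch. By Lemma~\ref{lem:moves}(a), $y_i-\lambda$ does not decrease within the epoch. So $\lambda$ reaches some $y_i$ from above at most $n$ times.

Between two such events $B$ is fixed. Paths to $B$ avoid $S$ and persist, so $S$ can only shrink. Every other raise that does not end the epoch ends with a new edge, of one of the two types in Lemma~\ref{lem:moves}(d). If the edge starts in $S$, then $S$ shrinks strictly. If it starts at a tight room, that room now has an edge ending outside $S$. It keeps this edge and gains no further one while $B$ is fixed. Each type thus occurs at most $n$ times while $B$ is fixed, and the epoch has $O(n^2)$ raises. \qed

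\end{document}
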